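# Two Momentum Timescales Are Provably Better Than One for Normalized Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Muon normalize a weighted average of past gradients and then apply weight decay. For smooth convex objectives, the best known rate for these methods is $T^{-1/3}$ after $T$ stochastic gradients. We prove that Hybrid Momentum (HyM), which mixes a slow and a fast gradient average, improves this exponent, and that in general no single momentum state can match it. Under Gaussian gradient noise, the last iterate of normalized HyM attains the dimension-free rate $O(T^{-1/2})$ in every norm, including Muon's. The leading term is optimal for every norm and noise covariance. In contrast, we construct a problem in the same class, on an $\ell_1$ ball, where every method with one momentum state has error $\widetilde\Omega(T^{-1/3})$. This holds for all prescribed momentum and batch-size schedules, with arbitrary learning rates, weight decay, and averaging. Without Gaussianity, HyM attains $\widetilde O(T^{-3/7})$ under bounded variance and mean-square smoothness. Finally, in dimension $d$, a randomly initialized slow state attains $\widetilde O(\sqrt{d/T})$ under any noise with bounded variance.

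## 1 Introduction

Momentum is usually analyzed as an estimate of the current gradient. With steps of order $1/T$, an average over $H$ iterations has sampling error $H^{-1/2}$ and staleness error $H/T$. For normalized methods, balancing these errors gives $H=T^{2/3}$ and the rate $T^{-1/3}$ (Mokhtari et al., 2020; Kovalev, 2025).

By this accounting, the Hybrid Momentum of Xu et al. (2026) should perform poorly. Its slow state averages the whole run, so its staleness bound does not vanish. Its fast state has a fixed window, so its noise does not vanish either. Yet Xu et al. find that the mixture outperforms each component, and that its orthogonalized version, HyMUON, outperforms Muon. Their convergence theorem covers only the unnormalized update, for which plain SGD has the same rate. It leaves open whether HyMUON converges and whether two timescales achieve anything that one well-scheduled timescale cannot.

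We analyze normalized updates with weight decay and obtain the following results.

| Momentum | Noise | Error | Result |
|---|---|---|---|
| One state, any schedule | Additive Gaussian | $\widetilde\Omega(T^{-1/3})$ | Theorem 1 |
| Slow and fast states | Gaussian | $O(T^{-1/2})$, optimal | Theorem 2(a) |
| Slow and fast states | Bounded variance, mean-square smooth | $\widetilde O(T^{-3/7})$ | Theorem 2(b) |
| Slow state, random start | Bounded $p$-th moment | $\widetilde O((d/T)^{1-1/p})$ | Theorem 3 |

Our proofs never require the update direction to approximate the current gradient. The slow state serves as the argument of a convex potential. The fast state supplies a nearly current gradient, together with fresh noise that smooths this potential.

**Notation.** We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$, $K$ for its unit ball, and $\|\cdot\|_*$ for its dual. The symbol $\lesssim$ hides absolute constants, and tildes hide logarithmic factors. The history through iteration $t$ is $\mathcal F_t$.

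## 2 Related work

Muon (Jordan et al., 2024) with weight decay is a stochastic Frank–Wolfe method (Pethick et al., 2025; Sfyraki and Wang, 2025). The closest guarantees to ours are the $T^{-1/3}$ rates of Mokhtari et al. (2020) and Kovalev (2025), which assume bounded variance. Faster rates are known for methods with additional machinery. Kovalev (2025) uses extrapolation and a Lipschitz Hessian. Xie et al. (2020) and Zhang et al. (2020) reach $T^{-1/2}$ with a second gradient of the same sample or with Hessian information. Lan and Zhou (2016) reach it by approximating Euclidean projections in an inner loop. The methods studied here use one gradient and one normalization per iteration.

Mixtures of timescales also appear in AdEMAMix (Pagliardini et al., 2024). Their benefits have been related to accelerated SGD (Morwani et al., 2025) and to growth of the parameter norm (Graldi et al., 2026). The closest earlier separation is due to Kidambi et al. (2018). On certain least-squares problems, they show that accelerated SGD has better dependence on the condition number than heavy ball with constant parameters. Our separation concerns the exponent of $T$ and holds against all prescribed momentum schedules.

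Several ingredients have precedents. Linearly weighted gradient averages were analyzed in deterministic Frank–Wolfe by Lan (2013) and Li et al. (2021). Our smoothed potential comes from follow-the-perturbed-leader (Kalai and Vempala, 2005; Abernethy et al., 2014), although we add no perturbation to the algorithm. The auxiliary sequence for non-Gaussian noise follows error-feedback analyses (Stich and Karimireddy, 2020). The lower bound combines the sparsity obstruction for Frank–Wolfe (Jaggi, 2013) with the idea that noise can delay the discovery of coordinates (Arjevani et al., 2023). Theorem 3 draws on time reversal in statistical physics (Crooks, 1999), volume preservation in alternating game dynamics (Bailey et al., 2020), and information bounds on selection bias (Russo and Zou, 2016).

## 3 Hybrid Momentum with Normalized Updates

### 3.1 The method

We minimize $f$ over $K$ using stochastic gradients
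$$g(y;\xi)=\nabla f(y)+\varepsilon(y;\xi),\qquad \mathbb E_\xi\,\varepsilon(y;\xi)=0 .$$
The oracle is jointly measurable, and the samples $\xi_t$ are independent copies of $\xi$. Fix a measurable map $v(u)\in\arg\min_{v\in K}\langle u,v\rangle$ that is invariant under positive scaling of $u$ and has $v(0)=0$.

**Algorithm 1 (normalized HyM).** Choose $y_1\in K$, $\mu\in[0,1)$, and $\beta\in(0,1]$. Set $m_0=b_0=0$, $q_t=(1-\mu^t)/(1-\mu)$, and $\gamma_t=2/(t+1)$. For $t=1,\dots,T$, compute $g_t=g(y_t;\xi_t)$ and
$$
\begin{aligned}
m_t&=\tfrac{t-1}{t+1}\,m_{t-1}+\tfrac{2}{t+1}\,g_t &&\text{(slow state)},\\
b_t&=\mu\left(1-\tfrac1t\right)b_{t-1}+g_t &&\text{(fast state)},\\
v_t&=v\!\left(\beta\,\tfrac{t+1}{2t}\,q_t\,m_t+(1-\beta)\,b_t\right),\\
y_{t+1}&=(1-\gamma_t)\,y_t+\gamma_t v_t .
\end{aligned}
$$

The two states and their mixture are exactly those of Xu et al. (2026). Define
$$\theta=\frac{1-\beta}{\beta},\qquad \rho=\theta\sqrt{1-\mu},\qquad \kappa_t=\frac{\theta t}{q_t}.$$
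Expanding the recurrences shows that $v_t=v(D_t)$, where
$$D_t=\sum_{i=1}^t i\left(1+\kappa_t\mu^{t-i}\right)g_i. \tag{1}$$

### 3.2 Matrix-valued parameters

For the norm $\|Y\|=\|Y\|_{\mathrm{op}}/R$, we have $v(U)=-R\operatorname{polar}(U)$. Algorithm 1 is then HyMUON with exact orthogonalization, learning rate $R\gamma_t$, and decoupled weight decay $1/R$. Appendix D shows that $O(\log(dT))$ Newton–Schulz iterations suffice for our rates. The $\ell_\infty$ norm gives sign updates, and the $\ell_1$ norm gives greedy coordinate updates.

## 4 Why One Momentum State Is Not Enough

A *one-state method* starts from $y_1=0$ and $m_0=0$ and iterates
$$m_t=a_tm_{t-1}+a_t'\,g(y_t;\xi_t),\qquad v_t=v(m_t),\qquad y_{t+1}\in\operatorname{span}\{v_1,\dots,v_t\}. \tag{2}$$
The coefficients $a_t,a_t'$ are arbitrary deterministic real numbers and may depend on $T$. The point $y_{t+1}$ may depend on the entire history.

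This class contains every scheduled exponential moving average, and either state of HyM on its own. It allows any learning rate, weight decay, extrapolation, or iterate averaging. A mini-batch is a run of steps with $a_t=1$ at an unchanged point, so prescribed batch sizes are included, with $T$ counting samples.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $T$. Let $d=T^{10}$ and $\|\cdot\|=\|\cdot\|_1$. There exist a convex function $f$ with a global minimizer in $K$, and additive isotropic Gaussian noise, satisfying*
$$\|\nabla f(y)-\nabla f(y')\|_*\le\|y-y'\|,\qquad \mathbb E\|\varepsilon\|_*\le1,$$
*for which every one-state method has*
$$\mathbb E f(y_{T+1})-\min f\ \ge\ c\,T^{-1/3}(\log T)^{-5/3}.$$

The proof is in Appendix A. To solve the instance, a method must update many distinct relevant coordinates. When its memory is short, noise dominates and it selects irrelevant ones. When its memory is long, the accumulated noise changes slowly and it selects the same coordinates repeatedly. Two states avoid this conflict, because the slow state can identify the relevant coordinates while the fast state varies the choice among them.

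## 5 Convergence Analysis

Let $y^*$ minimize $f$ over $K$, and write $f^*=f(y^*)$.

**Assumption 1.** The function $f$ is convex, and $\|\nabla f(y)-\nabla f(y')\|_*\le L\|y-y'\|$ on $K$.

Convexity is used only through $f(y)-f^*\le\langle\nabla f(y),y-y^*\rangle$, so star-convexity also suffices.

**Assumption 2.** For all deterministic coefficients $c=(c_i)$, all predictable points $z_i\in K$, and all $y,y'\in K$,
$$
\mathbb E\Big\|\sum_i c_i\,\varepsilon(z_i;\xi_i)\Big\|_*\le\sigma\|c\|_2,\qquad
\mathbb E\Big\|\sum_i c_i\big(\varepsilon(y;\xi_i)-\varepsilon(y';\xi_i)\big)\Big\|_*\le\sigma\|c\|_2\|y-y'\|.
$$

Additive Gaussian noise satisfies Assumption 2 with $\sigma=\mathbb E\|\varepsilon\|_*$. The usual Euclidean conditions also imply it. Suppose $K$ has Euclidean radius $R_2$, the noise variance is at most $\sigma_2^2$, and $g$ is $L_2$-Lipschitz in mean square. Orthogonality of martingale increments then gives Assumption 2 with $\sigma=\max\{R_2\sigma_2,R_2^2L_2\}$.

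**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 1 with $\beta\in(0,1)$ and $T\ge2$. Let $n$ be the least positive integer with $\mu^n\le1/T$.*

*(a) If $\varepsilon(y;\xi)$ is Gaussian for each $y$, with a covariance that may be singular and may depend on $y$, then*
$$\mathbb E f(y_{T+1})-f^*\lesssim\frac{(L+\sigma)n}{T}+\sigma\rho+\frac{\sigma}{\rho T}.$$

*(b) For any noise distribution,*
$$\mathbb E f(y_{T+1})-f^*\lesssim\frac{(L+\sigma)n}{T}+\sigma\rho+\frac{\sigma}{\sqrt{\theta T}}.$$

The proof is in Appendix B. For $\beta\ge1/2$, the quantity $\rho$ is within constant factors of the limiting noise level of the HyM direction computed by Xu et al. (2026, Appendix B.2). In part (a), this residual noise causes the bias $\sigma\rho$, but it also controls the last term.

Substituting $n\le\lceil(\log T)/(1-\mu)\rceil$ gives the following rates. Neither choice of parameters uses $L$, $\sigma$, or $d$.

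**Corollary 1.** *In case (a), fix any $\mu$ and choose $\beta$ so that $\rho=T^{-1/2}$. Then*
$$\mathbb E f(y_{T+1})-f^*\lesssim\frac{\sigma}{\sqrt T}+\frac{(L+\sigma)\log T}{(1-\mu)T}.$$
*In case (b), the choice $1-\mu=T^{-4/7}$ and $\theta=T^{-1/7}$ gives error $O((L+\sigma)T^{-3/7}\log T)$.*

The instance of Theorem 1 falls under case (a) with $L=\sigma=1$. On this class, reaching error $\epsilon$ therefore takes $O(\epsilon^{-2})$ samples with two momentum states and $\widetilde\Omega(\epsilon^{-3})$ samples with one. Additional states cannot improve the leading term by more than a constant factor, as the following standard Bayesian bound shows.

**Proposition 1.** *Fix any norm and any additive noise $\varepsilon\sim N(0,\Sigma)$, and let $\sigma=\mathbb E\|\varepsilon\|_*$. Every algorithm that uses $T$ stochastic gradients and returns a point of $K$ has expected error at least $(1-2^{-1/2})\sigma/\sqrt T$ on some linear objective.*

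Our last result drops both Gaussianity and Assumption 2, at the cost of a dependence on dimension. It allows rare, large gradient contributions of the kind that motivate HyM. Let $G=\max_{y\in K}\|\nabla f(y)\|_*$.

**Theorem 3.** *Suppose Assumption 1 holds and $\mathbb E\|\varepsilon(y;\xi)\|_*^p\le\sigma_p^p$ on $K$ for some $p\in(1,2]$. Run Algorithm 1 with $\beta=1$, replacing its first iteration by independent uniform draws of $y_2$ from $K$ and of $m_1$ from $\{u:\|u\|_*\le a\}$, where $a>0$. Then, for every $T\ge2$,*
$$\mathbb E f(y_{T+1})-f^*\le\frac{8L}{T}+\frac{4(G+a)}{T^2}+12\,\sigma_p\left(\frac{d\,\ell_T}{T}\right)^{1-1/p},$$
*where $\ell_T=\log\!\big(eT^4(1+(G+\sigma_p)/a)\big)$.*

This method uses no clipping and needs no knowledge of $T$, $L$, $p$, or $\sigma_p$. Its bound has no staleness term, although its gradients have average age about $t/3$. The proof, in Appendix C, uses the fact that an iteration with the slow state can be run backward.

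## 6 Conclusion

For normalized updates, two momentum timescales improve the convergence exponent in a way that no schedule for one timescale can reproduce. Under Gaussian noise, the HyM weights attain the optimal statistical rate in every norm.

Two questions remain open. Our upper bounds include Muon's operator norm, but the lower bound uses the $\ell_1$ norm, and we have not proved a separation on the operator-norm ball itself. We also do not know whether the exponent $3/7$ for non-Gaussian noise is the best dimension-free exponent that momentum can attain.

# Appendix

## A Counting the coordinates reached by one momentum state

**Lemma A.1.** *Let $Z_k=x_k+\zeta_k$ for $k\le M$, where the $x_k$ are fixed and the $\zeta_k$ are independent standard normals. If $\Lambda^2\ge2\log M$ and $0<\delta\le\Lambda$, the expected number of indices with $Z_k\ge\max_jZ_j-\delta$ is at most $e^{\delta\Lambda}$.*

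*Proof.* Shifting the mean of $\zeta_k$ gives
$$\mathbb P\Big(Z_k+\delta\ge\max_{j\ne k}Z_j\Big)=\mathbb E\Big[e^{\delta\zeta_k-\delta^2/2}\,\mathbf 1\big\{Z_k\ge\max_{j\ne k}Z_j\big\}\Big].$$
The events on the right are almost surely disjoint. By Jensen's inequality, the sum over $k$ is at most
$$\mathbb E e^{\delta\max_k\zeta_k}\le\big(Me^{\Lambda^2/2}\big)^{\delta/\Lambda}\le e^{\delta\Lambda}.\qquad\square$$

**Proof of Theorem 1.**

*The instance.* For a large absolute constant $C_0$, set
$$\Lambda=5\sqrt{\log T},\qquad M=\big\lceil C_0(T\Lambda^{10})^{1/3}\big\rceil,\qquad \eta=\frac{\Lambda}{M},\qquad N=\frac1{(\eta\Lambda)^2}.$$
For large $T$, we have $M\le T$ and $\eta\le1$. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\min\{1,(1-Mx)_+\}$, and let
$$f(y)=-\eta\sum_{k=1}^M\psi(y_k),\qquad \varepsilon_t\sim N(0,I_d).$$
Then $f$ is convex, $\|\nabla f\|_\infty\le\eta$, and $\nabla f$ is $\Lambda$-Lipschitz from $\ell_1$ to $\ell_\infty$. Also, $\mathbb E\|\varepsilon\|_\infty\le\sqrt{2\log(2d)}\le\Lambda$. Dividing $f$ and the noise by $\Lambda$ gives the normalization in the theorem. We work with the unscaled instance.

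The function $\psi$ attains its maximum $1/(2M)$ at $1/M$, so $f$ has a global minimizer in $K$. Call the first $M$ coordinates *relevant*. When $m_t\ne0$, step $t$ *selects* the almost surely unique coordinate maximizing $|m_{t,k}|$, and $v_t$ is supported on that coordinate. Let $U$ be the number of relevant coordinates ever selected. Unselected coordinates remain zero, so
$$f(y_{T+1})-\min f\ge\frac{\eta}{2M}(M-U).$$
It suffices to prove $\mathbb EU\le M/2$, which gives error at least $1/(4M)$ after rescaling.

*Noisy steps.* Write $m_t=\sum_{i\le t}w_{t,i}g_i$, with deterministic weights. Steps with $w_t=0$ select nothing. Call any other step *noisy* if $\|w_t\|_2\ge\eta\|w_t\|_1$, and *quiet* otherwise.

At a noisy step, $m_t/\|w_t\|_2$ is a standard normal vector plus a drift. The drift is at most $1$ in absolute value on relevant coordinates and is zero elsewhere. The relevant normal entries are all at most $3\sqrt{\log T}$ in absolute value, except with probability $2MT^{-9/2}$. Each irrelevant entry exceeds $4\sqrt{\log T}$ in absolute value with probability at least $T^{-9}$. Hence one of them does, except with probability $e^{-T/2}$. A union bound shows that the following event has probability $1-o(1)$:

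(i) No noisy step selects a relevant coordinate.

*Quiet blocks.* Let $s$ be the first quiet step not yet assigned to a block, and form a block from all quiet steps in $[s,s+N]$. Repeating this produces at most $1+T/N$ deterministic blocks.

By Cauchy–Schwarz, a quiet step has more than $\eta^{-2}>N$ nonzero weights. Hence $a_{s+1}\cdots a_t\ne0$ for every $t$ in the block starting at $s$. Dividing $m_t$ by this product preserves the selected coordinate and gives
$$X(t)=m_s+\sum_{i=s+1}^tc_ig_i,\qquad c_i=\frac{a_i'}{a_{s+1}\cdots a_i}.$$
The coefficients $c_i$ do not depend on $t$. This is where we use that there is only one state. Set
$$W(t)=\sum_{i=s+1}^tc_i\varepsilon_i,\qquad \tau_t^2=\sum_{i=s+1}^tc_i^2,\qquad \nu=\|w_s\|_2 .$$
Cauchy–Schwarz gives the pathwise bound
$$\|X(t)-m_s-W(t)\|_\infty\le\eta\sqrt N\,\tau_t=\tau_t/\Lambda. \tag{3}$$
Since $t$ is quiet, $\tau_t\le\eta(\sqrt T\nu+\sqrt N\tau_t)$, and therefore $\tau_t\le T\nu$.

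We require two further events:

(ii) For all $k\le M$ and all $t<t'$ in a common block, $|W_k(t')-W_k(t)|\le\Lambda(\tau_{t'}^2-\tau_t^2)^{1/2}$.

(iii) At every block start $s$, the variables $Y_k=\sum_{i\le s}w_{s,i}(\varepsilon_{i,k}-\eta)$, $k\le M$, have absolute values pairwise separated by more than $T^{-4}\nu$.

Event (ii) fails with probability at most $2MT^2e^{-\Lambda^2/2}=o(1)$. Each $Y_j\pm Y_k$ is normal with variance $2\nu^2$, so (iii) fails with probability at most $TM^2T^{-4}=o(1)$. The intersection $\mathcal E$ of (i)–(iii) thus has probability at least $3/4$.

*Small increments.* Fix a block and work on $\mathcal E$. If a relevant coordinate $k$ was not selected before step $s$, its partial derivative has always been $-\eta$, so $m_{s,k}=Y_k$. Whenever $\tau_t\le T^{-5}\nu$, (3) and (ii) give
$$|X_k(t)-m_{s,k}|\le(\Lambda+1)T^{-5}\nu<T^{-4}\nu/2 .$$
By (iii), these previously unselected coordinates keep their order in absolute value. At most one of them is selected during such steps.

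*Larger increments.* The remaining steps of the block have $\tau_t\in(T^{-5}\nu,T\nu]$. Split them into $O(\Lambda^4\log T)=O(\Lambda^6)$ deterministic groups, within each of which $\tau_t^2$ varies by a factor of at most $1+\Lambda^{-4}$.

Let $t_0$ be the first step of a group, and put $\tau=\tau_{t_0}$ and $Z=m_s+W(t_0)$. On $\mathcal E$, (3) and (ii) imply $|X_k(t)-Z_k|\le3\tau/\Lambda$ for every $k\le M$ and every $t$ in the group. A selected relevant coordinate maximizes either $X_k(t)$ or $-X_k(t)$ over $k\le M$. Its value $Z_k$ is therefore within $6\tau/\Lambda$ of the maximum or the minimum of $Z_1,\dots,Z_M$.

Given $\mathcal F_s$, the variables $Z_k/\tau$ are independent normals with variance one. Lemma A.1 with $\delta=6/\Lambda$ bounds the expected number of such coordinates by $2e^6$.

*Conclusion.* Summing over groups and blocks gives
$$\mathbb E[U\mathbf 1_{\mathcal E}]\lesssim\Lambda^6\Big(1+\frac TN\Big)=\Lambda^6+\frac{T\Lambda^{10}}{M^2}\le\Lambda^6+\frac{M}{C_0^3}.$$
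For large $C_0$ and $T$, the left side is at most $M/4$. Since $U\le M$ and $\mathbb P(\mathcal E^c)\le1/4$, we obtain $\mathbb EU\le M/2$. $\square$

## B Convergence analysis via the noise of the fast state

### B.1 Reduction to linearized errors

Write
$$A_t=\frac{t(t+1)}2,\qquad S_t=A_tm_t,\qquad \delta_t=f(y_t)-f^*,\qquad r_t=\langle\nabla f(y_t),v_t-y^*\rangle,$$
and let $\varepsilon_t=\varepsilon(y_t;\xi_t)$. Then $S_t=S_{t-1}+tg_t$. Smoothness and convexity give $\delta_{t+1}\le(1-\gamma_t)\delta_t+\gamma_tr_t+2L\gamma_t^2$. Multiplying by $A_t$ yields
$$A_t\delta_{t+1}\le A_{t-1}\delta_t+t\,r_t+4L. \tag{4}$$

To bound $\sum_t t\,r_t$, we use the function
$$h(u)=\max_{v\in K}\langle u,y^*-v\rangle .$$
It is nonnegative, sublinear, and $2$-Lipschitz in $\|\cdot\|_*$. The vector $y^*-v(u)$ is a subgradient of $h$ at $u$. Optimality of $y^*$ gives $h(\nabla f(y^*))=0$.

### B.2 Proof of Theorem 2

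*A crude bound.* For any random $y\in K$, we have $\mathbb E\|g_i-\nabla f(y)\|_*\le2L+\sigma$. Let $\bar D_t$ be $D_t$ divided by the sum of its weights in (1). Since $\langle\bar D_t,v_t-y^*\rangle\le0$,
$$\mathbb Er_t\le2\,\mathbb E\|\nabla f(y_t)-\bar D_t\|_*\le2(2L+\sigma). \tag{5}$$
Together with (4), this proves the theorem when $T<2n$.

Assume now that $T\ge2n$. Throughout the rest of the proof, $s$ ranges over $n,\dots,T-n+1$ and $t=s+n-1$, so that $s\le t\le2s$. Put $H=1/(1-\mu)$. Because $\mu^n\le1/2$,
$$\frac H2\le q_n\le q_t\le H,\qquad \frac{\theta t}{H}\le\kappa_t\le\frac{2\theta t}{H},\qquad \frac H4\le\sum_{j=0}^{n-1}\mu^{2j}\le H. \tag{6}$$

*Freezing the recent window.* Define
$$c_{s,j}=(t-j)(1+\kappa_t\mu^j)\quad(0\le j<n),\qquad P_s=\sum_{i=s}^ti+\kappa_t\sum_{i=1}^ti\mu^{t-i}.$$
The vector $c_s$ lists the weights of the last $n$ gradients in $D_t$, and $P_s$ is the total weight in $D_t-S_{s-1}$. From (6) and $\rho=\theta/\sqrt H$,
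$$P_s\ge\max\Big\{s,\frac{\theta s^2}{2}\Big\},\qquad \frac{\rho s^2}{2}\le\|c_s\|_2\le t\sqrt n+2\rho t^2 . \tag{7}$$
Equation (1) can be written as
$$D_t=S_{s-1}+P_s\nabla f(y_s)+\sum_{j=0}^{n-1}c_{s,j}\,\varepsilon(y_s;\xi_{t-j})+e_s, \tag{8}$$
where
$$e_s=\sum_{i=s}^tc_{s,t-i}\big(g_i-g(y_s;\xi_i)\big)+\kappa_t\sum_{i<s}i\mu^{t-i}\big(g_i-\nabla f(y_s)\big).$$

For $s\le i\le t$, we have $\|y_i-y_s\|\le4n/s$. Conditioning on $\mathcal F_{i-1}$ then gives $\mathbb E\|g_i-g(y_s;\xi_i)\|_*\le4(L+\sigma)n/s$. Shifting the index $i$ to $i+n$ shows that the weights in the second sum total at most $\mu^nP_s\le P_s/T$. Hence
$$\mathbb E\|e_s\|_*\le6P_s(L+\sigma)\,n/s. \tag{9}$$

*The smoothed potential.* Let $\mathbb E'$ denote expectation over fresh samples $\xi_j'$, and define
$$\Phi_s(u)=\mathbb E'\,h\Big(u+\sum_{j=0}^{n-1}c_{s,j}\,\varepsilon(y_s;\xi_j')\Big).$$
This function is nonnegative, convex, $2$-Lipschitz, and determined by $\mathcal F_{s-1}$. Set
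$$J_s=\frac{s}{P_s}\Big[\Phi_s\big(S_{s-1}+P_s\nabla f(y_s)\big)-\Phi_s(S_{s-1})\Big].$$
The subgradient inequality at $D_t$ gives
$$P_s\langle\nabla f(y_s),y^*-v_t\rangle\ge h(D_t)-h\big(D_t-P_s\nabla f(y_s)\big). \tag{10}$$

Substitute (8) into both terms on the right and remove $e_s$, at a cost of at most $4\|e_s\|_*$. The samples $\xi_s,\dots,\xi_t$ are independent of $\mathcal F_{s-1}$, so the remaining difference has conditional mean $P_sJ_s/s$. Using (9) and $\|\nabla f(y_t)-\nabla f(y_s)\|_*\le4Ln/s$, we obtain
$$s\,\mathbb Er_t\le-\mathbb EJ_s+32(L+\sigma)n .$$
Apply (5) to the remaining weight $t-s=n-1$ and to the first $2n-2$ iterations. This gives
$$\sum_{t=1}^Tt\,\mathbb Er_t\le-\sum_s\mathbb EJ_s+O\big((L+\sigma)nT\big). \tag{11}$$

*Variation of the potential.* Since $q_t$ is nondecreasing and $q_t/t$ is nonincreasing, $0\le\kappa_{t+1}-\kappa_t\le\theta/q_t$. It follows from (6) that
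$$0\le c_{s+1,j}-c_{s,j}=1+\mu^j\big[\kappa_{t+1}+(t-j)(\kappa_{t+1}-\kappa_t)\big]\le1+\frac{6\theta t}{H}\mu^j .$$
Thus $\|c_{s+1}-c_s\|_2\le\sqrt n+6\rho t$. Use the same fresh samples in $\Phi_s$ and $\Phi_{s+1}$. Assumption 2, (7), and $\|y_{s+1}-y_s\|\le4/s$ give
$$\sup_u|\Phi_{s+1}(u)-\Phi_s(u)|\le2\sigma\Big(\|c_{s+1}-c_s\|_2+\frac4s\|c_s\|_2\Big)\lesssim\sigma(\sqrt n+\rho T). \tag{12}$$
Moreover, $h(\nabla f(y^*))=0$ implies $\mathbb Eh(g_i)\le2(2L+\sigma)$. By sublinearity and (7),
$$\mathbb E\Phi_n(S_{n-1})\lesssim(L+\sigma)n^2+\sigma\rho n^2. \tag{13}$$

Suppose we find a sequence $\widetilde S_s$ with $\widetilde S_{n-1}=S_{n-1}$, and numbers $I_s\ge0$, such that
$$\mathbb E\big[\Phi_s(\widetilde S_s)-\Phi_s(\widetilde S_{s-1})\big]\le\mathbb EJ_s+I_s. \tag{14}$$
Sum (14) over $s$, use (12) and (13), and drop the nonnegative final potential. Combining the result with (11) and (4) gives
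$$\mathbb E\delta_{T+1}\lesssim\frac{(L+\sigma)n}{T}+\sigma\rho+\frac1{T^2}\sum_sI_s. \tag{15}$$

We verify (14) in the two cases. Both use monotonicity of the difference quotients of a convex function: whenever $\lambda>0$ and $s/\lambda\le P_s$,
$$\lambda\Big[\Phi_s\big(S_{s-1}+\tfrac s\lambda\nabla f(y_s)\big)-\Phi_s(S_{s-1})\Big]\le J_s. \tag{16}$$

*Gaussian noise.* Take $\widetilde S_s=S_s$, and put $u=S_{s-1}+s\nabla f(y_s)$. Inequality (16) with $\lambda=1$ gives $\Phi_s(u)-\Phi_s(S_{s-1})\le J_s$.

Condition on $\mathcal F_{s-1}$, and let $\zeta$ have the law of $\varepsilon(y_s;\xi)$. Then $\Phi_s(u)=\mathbb E_\zeta h(u+\|c_s\|_2\zeta)$. Since $S_s=u+s\varepsilon_s$ and the covariances of independent Gaussians add,
$$\mathbb E[\Phi_s(S_s)\mid\mathcal F_{s-1}]=\mathbb E_\zeta\,h\Big(u+\sqrt{\|c_s\|_2^2+s^2}\;\zeta\Big)\le\Phi_s(u)+\frac{\sigma s^2}{\|c_s\|_2}.$$
By (7), inequality (14) holds with $I_s=2\sigma/\rho$. Substitution into (15) proves (a).

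*General noise.* Let $\lambda_s=\min\{1,2/(\theta s)\}$, so that $s/\lambda_s\le P_s$ by (7). Define
$$F_{n-1}=0,\qquad F_s=(1-\lambda_s)F_{s-1}+s\varepsilon_s,\qquad \widetilde S_s=S_s-F_s .$$
These definitions give
$$\widetilde S_s=(1-\lambda_s)\widetilde S_{s-1}+\lambda_s\Big(S_{s-1}+\frac{s}{\lambda_s}\nabla f(y_s)\Big).$$
Convexity, the Lipschitz bound, and (16) imply
$$\Phi_s(\widetilde S_s)-\Phi_s(\widetilde S_{s-1})\le J_s+2\lambda_s\|F_{s-1}\|_* .$$

Since $\lambda_s$ is nonincreasing, the coefficient of $\varepsilon_i$ in $F_{s-1}$ is at most $s(1-\lambda_s)^{s-1-i}$. Assumption 2 therefore gives $\mathbb E\|F_{s-1}\|_*\le\sigma s/\sqrt{\lambda_s}$. Thus (14) holds with $I_s=2\sigma\sqrt{2s/\theta}$, and (15) proves (b). $\square$

### B.3 Proof of Proposition 1

Draw $u\sim N(0,\Sigma/T)$ and let $f(y)=\langle u,y\rangle$. Then $\mathbb Ef^*=-\sigma/\sqrt T$. The observations are $u+\varepsilon_t$ regardless of the query points. The posterior mean of $u$ is half their average and has law $N(0,\Sigma/(2T))$. Every output in $K$ therefore has expected objective value at least $-\sigma/\sqrt{2T}$. The claimed error holds on average over $u$, and hence for some $u$. $\square$

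## C Analysis of the slow state by time reversal

**Proof of Theorem 3.**

*Reduction.* For $\beta=1$ and $t\ge2$, we have $v_t=v(S_t)$. The subgradient inequality gives
$$t\langle g_t,v_t-y^*\rangle\le h(S_{t-1})-h(S_t). \tag{17}$$
Put $\phi_t=\langle\varepsilon_t,y^*-v_t\rangle$. Sum (4) from $t=2$, and use (17), $\delta_2\le2G$, and $h(S_1)\le2a$:
$$A_T\delta_{T+1}\le4LT+2(G+a)+\sum_{t=2}^Tt\phi_t. \tag{18}$$
The terms $\phi_t$ are not centered, because $v_t$ depends on $\xi_t$. They become centered when the trajectory is generated backward.

*Reversibility.* Set $g=\varepsilon=0$ outside $K$, and let $Z_t=(S_t,y_{t+1})\in\mathbb R^{2d}$. For fixed $\xi_t$, the map $Z_{t-1}\mapsto Z_t$ is the composition of
$$(S,y)\mapsto\big(S+t\,g(y;\xi_t),\,y\big)\quad\text{and then}\quad(S,y)\mapsto\big(S,\,(1-\gamma_t)y+\gamma_tv(S)\big).$$
Both maps are measurable bijections with measurable inverses. By Fubini's theorem, the first preserves volume and the second multiplies it by $(1-\gamma_t)^d$. Hence the map $Z_1\mapsto Z_T$ multiplies volume by $A_T^{-d}$.

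The state $Z_t$ determines both $v_t$ and $y_t=(y_{t+1}-\gamma_tv_t)/(1-\gamma_t)$. Thus $\phi_t$ is a function of $(Z_t,\xi_t)$. If its first argument is held fixed and $\xi_t$ is integrated out, it has mean zero and $p$-th absolute moment at most $(2\sigma_p)^p$.

For real $x$, we have $e^{x-|x|^p}\le1+x+|x|^p$. For $|x|\le1$, this follows from $e^x\le1+x+x^2$. For $|x|>1$, the left side is at most $1$ and the right side is at least $1$. Consequently, for $\lambda>0$, the function
$$\Psi_t=\exp\big(\lambda t\phi_t-|\lambda t\phi_t|^p-(2\lambda t\sigma_p)^p\big)$$
integrates over $\xi_t$ to at most $1$ for every fixed $Z_t$.

*Change of variables.* Let $V=\operatorname{vol}(K)\operatorname{vol}\{u:\|u\|_*\le1\}$. The density of $Z_1$ is at most $1/(a^dV)$. For $b>0$, consider the probability density
$$Q(S,y)=\frac{e^{-\|S\|_*/b}\,\mathbf 1\{y\in K\}}{d!\,b^d\,V}.$$
Fix the samples and change variables from $Z_1$ to $z=Z_T$. This gives
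$$\mathbb E\Big[Q(Z_T)\prod_{t=2}^T\Psi_t\Big]\le\frac{A_T^d}{a^dV}\int Q(z)\,\mathbb E_{\xi_2,\dots,\xi_T}\Big[\prod_{t=2}^T\Psi_t\Big]dz\le\frac{A_T^d}{a^dV}. \tag{19}$$
Inside the integral, $Z_t$ depends only on $z$ and $\xi_{t+1},\dots,\xi_T$. The last inequality follows by integrating out $\xi_2,\xi_3,\dots,\xi_T$ in that order.

*Conclusion.* We have $\mathbb E\|S_T\|_*\le A_T(a+G+\sigma_p)$. Choose $b=A_T(a+G+\sigma_p)/d$. Jensen's inequality applied to (19), together with $d!\le d^d$, gives
$$\sum_{t=2}^T\mathbb E\log\Psi_t\le d\log\frac{A_Tb}{a}+\log d!+\frac{\mathbb E\|S_T\|_*}{b}\le d\,\ell_T .$$
Along the actual trajectory, $\mathbb E|\phi_t|^p\le2^p\,\mathbb E\|\varepsilon_t\|_*^p\le(2\sigma_p)^p$. Therefore
$$\lambda\sum_{t=2}^Tt\,\mathbb E\phi_t\le d\,\ell_T+2T(2\lambda T\sigma_p)^p .$$
If $\sigma_p=0$, every $\phi_t$ vanishes. Otherwise, choose $\lambda$ so that $2\lambda T\sigma_p=(d\ell_T/T)^{1/p}$. In both cases,
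$$\sum_{t=2}^Tt\,\mathbb E\phi_t\le6\sigma_pT^2\,(d\ell_T/T)^{1-1/p}.$$
Substituting into (18) and using $A_T\ge T^2/2$ proves the theorem. $\square$

## D Finitely many Newton–Schulz iterations

Suppose $v(u)\in K$ satisfies only $\langle u,v(u)\rangle\le-(1-\omega)\|u\|_*$. Exact minimization entered the upper bounds only in (5), (10), and (17). These inequalities acquire the errors $\omega(G+\sigma)$, $\omega\|D_t\|_*$, and $\omega\|S_t\|_*$, respectively.

The weights of $D_t$ sum to $A_{s-1}+P_s$, so $(s/P_s)\,\mathbb E\|D_t\|_*\le A_s(G+\sigma)$. The bounds in Theorem 2 therefore increase by $O(\omega T(G+\sigma))$. The bound in Theorem 3 increases by at most $\omega T(a+G+\sigma_p)$. Taking $\omega\le T^{-2}$ preserves all the rates.

For a matrix $U\ne0$, start the cubic Newton–Schulz iteration $X\mapsto(3X-XX^\top X)/2$ at $X_0=U/\|U\|_F$. Each singular value remains in $[0,1]$ and satisfies
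$$1-x_{k+1}=(1-x_k)^2(1+x_k/2)\le(1-x_k)^{3/2}.$$
Thus $x_0(1-x_k)\le x_0e^{-(3/2)^kx_0}\le(2/3)^k$. Summing over the singular values gives
$$\|U\|_{\mathrm{nuc}}-\langle U,X_k\rangle\le d\,(2/3)^k\|U\|_{\mathrm{nuc}} .$$
Hence $v(U)=-RX_k$ achieves $\omega\le T^{-2}$ with $k=\lceil\log_{3/2}(dT^2)\rceil$.
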